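# On local linear functionals for infinitely divisible moving average random fields: a bounded variation dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving average random field $\{\int f(t-s)\Lambda(ds)\}$ with a known, bounded and compactly supported kernel is observed at $n$ points of a fixed grid. The Lévy measure $\nu$ of $\Lambda$ has exponential tails. We study the estimation of $\int\varphi\,d\nu$ for local $\varphi$, meaning that $\varphi$ is nonzero but vanishes on some interval. If $\Lambda$ has bounded variation, there are local functionals that can be estimated at the rate $n^{-1/2}$. Otherwise no local functional has a polynomial minimax rate, provided that $f$ is simple or the Lévy exponent is mildly regular. For Lévy processes this proviso always holds.

Two further results concern nonnegative kernels that are simple or piecewise Hölder. Under bounded variation, a smoothed tail function of $\nu$ obeys a uniform central limit theorem, with no condition on the Mellin transform of $f$. If the real part of the exponent varies regularly with positive index and the translates of $f$ are linearly independent, we find the exact logarithmic asymptotics of the minimax risk for the intensity of jumps beyond a gap of $\nu$. For noise of normal inverse Gaussian type, the rate exponent is half of a harmonic measure.

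## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered and infinitely divisible random measure on $\mathbb R^d$ with Lévy measure $\nu$. A known bounded kernel $f$ with compact support defines the field

$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds),\qquad t\in\mathbb R^d .$$

We observe $Y_j=X(j\Delta)$ for $j$ in a set $W\subset\mathbb Z^d$ of $n$ points, with $\Delta>0$ fixed, and want to estimate $\mathcal L\varphi=\int\varphi\,d\nu$. Applications to tumour growth and insurance are described in [21]. For $d=1$ and $f=\mathbb 1_{[0,\Delta)}$, the data are the increments of a Lévy process.

For Lévy processes, Neumann and Reiß [17] showed that the rate $n^{-1/2}$ is attained when the smoothness of $\varphi$ outweighs the decay of the characteristic function; see also Kappus [12]. Nickl and Reiß [18] proved a Donsker theorem for the tail function of $\nu$ under slow polynomial decay. Trabs [22] derived the information bound and an abstract range condition for regular estimation.

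For moving averages, estimators of the Lévy density were constructed in [2, 10, 13]. Roth [21] proved a central limit theorem for $\mathcal L\varphi$, written there as $\langle v,uv_0\rangle$ with $\varphi(x)=xv(x)$. His assumptions force the characteristic function of $X(0)$ to decay more slowly than $|t|^{-1/2}$. They also include a polynomial lower bound $(\mathbf U_\beta)$ on the Mellin transform of $f$.

This leaves the question of where inference at the parametric rate ends. Cumulants can be estimated at that rate whatever the small jumps are, but they mix jumps of all sizes. To check a model on a range of jump sizes, or to count large claims, one needs test functions that ignore other ranges. We call $\varphi$ *local* if it vanishes almost everywhere on some interval, but not on all of $\mathbb R$.

We show that, for exponentially decaying large jumps, the boundary is bounded variation of $\Lambda$.

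* Under bounded variation there are local functionals with the rate $n^{-1/2}$. Without it, none has a polynomial rate, if $f$ is simple or the Lévy exponent is mildly regular (Theorem 3.2).
* For nonnegative simple or piecewise Hölder kernels, bounded variation gives a Donsker theorem for the tail function, smoothed over a fixed but arbitrarily short range (Theorem 3.3).
* For the same kernels, under regular variation and linear independence of the translates of $f$, one formula gives the logarithmic asymptotics of the minimax risk for the mass of $\nu$ beyond a gap (Theorem 3.4).

To our knowledge, the impossibility statement and the rate formula are new even for Lévy processes.

The reason for the dichotomy is that the logarithmic integral of the characteristic function converges exactly under bounded variation. The classical results of Ingham [11] and de Branges [8] treat the two sides of this condition. A related unique continuation problem for Lévy generators is studied in [3].

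Our estimators are spectral estimators in the tradition of [17, 18, 21]. Duality between two-point bounds and linear estimators goes back to Donoho and Liu [9], and Polyanskiy and Wu [19] combine it with complex analysis to compute exponents. Two further steps are needed for moving averages. One is an inversion of the kernel that tolerates zeros of its Mellin transform (Proposition 4.1). The other is an information inequality for the joint law of the dependent sample (Proposition 5.1).

Section 2 collects notation and tools. Section 3 states the results and gives examples. Sections 4 and 5 prove the upper and lower bounds. Auxiliary proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|A|$ for Lebesgue measure or cardinality, and $a\lesssim b$ if $a\le Cb$. The constants $c,C>0$ may change from line to line. Fourier and Laplace transforms are denoted by

$$\mathcal F\chi(\xi)=\int e^{i\xi x}\chi(x)\,dx,\qquad \tilde\chi(z)=\int e^{-zx}\chi(x)\,dx .$$

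Put $f_j=f(j\Delta-\cdot)$, and let $\mathcal S$ be the space of finite real linear combinations of the $f_j$.

### 2.2 Regularly growing sets and $m$-dependence

The window $W$ runs through a sequence $(W_l)$ with $|W_l|\to\infty$, $|\partial W_l|/|W_l|\to0$ and $|W_{l+1}|\lesssim|W_l|$. Cubes are an example. We drop the index and put $n=|W|$.

Let $(\zeta_j)$ be a centred, stationary, $m$-dependent real field with finite third moments. Then $n^{-1/2}\sum_{j\in W}\zeta_j$ converges in law to a centred normal variable with variance $\sum_j\mathbb E\zeta_0\zeta_j$; see [5, 7].

### 2.3 Infinitely divisible random measures

If $\mathbb Ee^{it\Lambda(A)}=e^{|A|K(t)}$ and $g$ is bounded with compact support, then $\int g\,d\Lambda$ has characteristic function $\exp\int K(tg(s))\,ds$, see [20]. We separate small and large jumps by writing

$$K(t)=K_0(t)+\int(e^{itx}-1)\,\mu(dx),\qquad K_0(t)=ita_0-\frac{b_0t^2}2+\int(e^{itx}-1-itx)\,\nu_0(dx). \tag{2.1}$$

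Here $\nu_0$ is a Lévy measure with bounded support, $\mu$ is a finite measure, and $\nu=\nu_0+\mu$. Put

$$\Psi(t)=-\operatorname{Re}K_0(t),\qquad \Psi^*(t)=\sup_{|t'|\le t}\Psi(t').$$

The function $\Psi$ is even, $\Psi(t)\lesssim t^2$, and $\sqrt\Psi$ is subadditive. In particular, $\Psi^*(2t)\le4\Psi^*(t)$.

We say that $\Lambda$ has *bounded variation* if $b_0=0$ and $\int|x|\,\nu_0(dx)<\infty$. Since $\int_{\mathbb R}(1-\cos tx)t^{-2}dt=\pi|x|$, this is equivalent to $\int_1^\infty\Psi(t)t^{-2}dt<\infty$.

Suppose that $\Psi$ varies regularly at infinity with index $\beta>0$. By [4, Theorems 1.5.2 and 1.5.3], as $t\to\infty$,

$$\frac{\Psi(vt)}{\Psi(t)}\to v^\beta\ \text{ uniformly for bounded }v\ge0,\qquad \Psi^*(t)\sim\Psi(t)\sim\inf_{t'\ge t}\Psi(t'). \tag{2.2}$$

### 2.4 Tools from harmonic analysis

The following lemmas are proved in the Appendix. The first is a form of Ingham's construction [11].

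**Lemma 2.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For each $\eta>0$ there is a $C^\infty$ probability density $\chi$ supported in $[0,\eta]$ with $|\tilde\chi(z)|\lesssim e^{-\omega(|z|)}$ for $\operatorname{Re}z\ge0$.*

**Lemma 2.2.** *Suppose that $\Lambda$ does not have bounded variation. Let $\alpha$ be a complex measure with $\int e^{\kappa\Psi}d|\alpha|<\infty$ for some $\kappa>0$. If the Fourier transform of $\alpha$ vanishes on an interval, then $\alpha=0$.*

Define

$$\Gamma(x)=\frac2\pi\arctan\sinh\frac{\pi x}2,\qquad x>0 .$$

Then $\Gamma(x)\le x$, $\Gamma(x)\sim x$ as $x\to0$, and $\Gamma(x)\to1$ as $x\to\infty$. In the strip $|\operatorname{Im}z|<h$, slit along $\mathbb R\setminus(-\ell,\ell)$, the two outer lines have harmonic measure $\Gamma(\ell/h)$ seen from the origin.

**Lemma 2.3.** *Let $\ell,h>0$.*

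*(a) Let $V$ be entire, with $|V|\le1$ on $\mathbb R\setminus(-\ell,\ell)$ and $|V|\le e^A$ on $|\operatorname{Im}z|\le h$, where $A\ge0$. Then $|V|\le e^{A\Gamma(\ell/h)}$ on $[-\ell,\ell]$.*

*(b) There are probability densities $k_N$ on $[-\ell,\ell]$ and numbers $\varepsilon_N=e^{-N(\Gamma(\ell/h)+o(1))}$, $N\to\infty$, such that*

$$|\tilde k_N(r+it)|\lesssim\min\{1,\ \varepsilon_N(1+e^{N-h|t|})\}$$

*uniformly in $N\ge1$, $t\in\mathbb R$ and $r\in[0,1]$.*

## 3 Local linear functionals for infinitely divisible moving averages

### 3.1 The setting

Throughout, $f$ is bounded, compactly supported and not almost everywhere zero. Fix $K_0$ and numbers $M,\lambda>0$. The model $\mathcal M$ consists of all laws (2.1) in which $\mu$ has a density with

$$0\le\mu(x)\le Me^{-\lambda|x|}.$$

A *test function* is a $\nu_0$-integrable function of at most polynomial growth. Its minimax risk is

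$$R_n(\varphi)=\inf_{\hat{\mathcal L}}\sup_{\mathcal M}\mathbb E|\hat{\mathcal L}-\mathcal L\varphi|,$$

where the infimum is over all measurable functions of $(Y_j)_{j\in W}$.

We also consider the problem of counting large jumps that are separated from the small ones. Let $0<a<b$, and let $\nu_0$ be supported in $[-a,a]$. The submodel $\mathcal M_{a,b}$ requires $\mu=0$ on $(a,b)$. We write $R_n(a,b)$ for the minimax risk of estimating $\nu([b,\infty))$ over $\mathcal M_{a,b}$.

A kernel is *simple* if it takes finitely many values. It is *piecewise Hölder* if it vanishes outside finitely many convex polytopes and is Hölder continuous on the interior of each. Every compactly supported Hölder continuous function qualifies.

**Assumption 3.1.** Each result states which of the following conditions it uses.

* **(A1)** $f\ge0$, and $f$ is simple or piecewise Hölder.
* **(A2)** Either $f$ is simple, or $\Psi(t)/\log t\to\infty$ and there is $t_0$ such that $\Psi(t')\lesssim\Psi(t)$ for all $t\ge t'\ge t_0$.
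* **(A3)** If $\sum_ju_jf_j=0$ almost everywhere for an arbitrary real sequence $(u_j)$, then all $u_j$ vanish.

### 3.2 Main results

**Theorem 3.2.**

*(a) Let $\Lambda$ have bounded variation. Then there is a bounded continuous $\varphi\ge0$, $\varphi\not\equiv0$, which vanishes near the origin and satisfies $R_n(\varphi)=\mathcal O(n^{-1/2})$. Under (A1), $\varphi$ can be chosen with support in any given open subinterval of $(0,\infty)$, and $R_n(a,b)=\mathcal O(n^{-1/2})$.*

*(b) Suppose that $\Lambda$ does not have bounded variation and that (A2) holds. Then*

$$\limsup_{n\to\infty}n^\gamma R_n(\varphi)=\infty$$

*for every local test function $\varphi$ and every $\gamma>0$. Moreover, $\sqrt n\,R_n(a,b)\to\infty$.*

For Lévy processes, (A1)–(A3) hold automatically. In that case the dichotomy needs no regularity of $\nu_0$ at all.

**Theorem 3.3.** *Assume (A1). Let $\Lambda$ have bounded variation, with $\int_{|x|>1}e^{\lambda|x|}\nu(dx)<\infty$ for some $\lambda>0$. The measure $\nu$ need not have a density. For all $a,\epsilon>0$ there are continuous nondecreasing functions $\varphi_x$ with*

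$$\mathbb 1_{[(1+\epsilon)x,\infty)}\le\varphi_x\le\mathbb 1_{(x,\infty)},\qquad x\ge a,$$

*and estimators $\hat{\mathcal L}_W\varphi_x$ such that $\{\sqrt n(\hat{\mathcal L}_W\varphi_x-\mathcal L\varphi_x)\}_{x\ge a}$ converges in law in $\ell^\infty([a,\infty))$ to a tight centred Gaussian process.*

The construction uses the law of $\Lambda$ only through $\lambda$ and a majorant of $t\mapsto\int\min\{1,t^2x^2\}\,\nu(dx)$ of the kind allowed in Lemma 2.1.

**Theorem 3.4.** *Assume (A1) and (A3), and let $\Psi$ vary regularly at infinity with index $\beta\in(0,2]$. Then*

$$D=\inf_{g\in\mathcal S\setminus\{0\}}\frac{\int|g(s)|^\beta ds}{\|g\|_\infty^\beta}$$

*is positive. If $T_n>0$ solves $D\,\Psi(T_n)=\frac12\log n$, then*

$$-\log R_n(a,b)\ \sim\ \frac{\log n}{\pi}\,\arctan\sinh\Big(\frac{\pi(b-a)T_n}{2\log n}\Big). \tag{3.1}$$

### 3.3 Discussion and examples

Condition (A2) holds for every kernel if $\Psi$ varies regularly with positive index, and in particular if $b_0>0$. Condition (A3) holds if $f$ or its gradient jumps at a point near which all other lattice translates are smooth. Examples satisfying (A1) and (A3) are the indicator of a ball and the kernel $(1-|s|^2)_+$ in dimension $d\ge2$. Another is the kernel $e^{-s}\mathbb 1_{(0,\theta)}(s)$ considered in [21], if $\theta/\Delta\notin\mathbb N$.

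**Example 3.5 (Bounded variation).** Theorem 3.3 covers gamma noise with no restriction on the size of the support of $f$. It also covers inverse Gaussian noise and tempered stable noise of index below one. For these the characteristic function decays faster than any power. The theorem does not contain those of [18, 21], which allow rougher test functions and need only slightly more than two moments.

**Example 3.6 (Normal inverse Gaussian noise).** If $\Psi(t)\sim\delta t$, then under (A1) and (A3)

$$R_n(a,b)=n^{-\gamma+o(1)},\qquad \gamma=\frac1\pi\arctan\sinh\frac{\pi(b-a)}{4\delta D}.$$

The exponent runs through $(0,\frac12)$ as the gap widens. For a Lévy process, $D=\Delta$.

**Example 3.7 (Gaussian component).** If $b_0>0$, then under (A1) and (A3)

$$-\log R_n(a,b)\sim\frac{b-a}2\sqrt{\frac{\log n}{b_0D}} .$$

**Example 3.8 (The borderline).** Consider a Lévy process with $b_0=0$ for which $\nu_0$ has density $x^{-2}(\log\frac1{|x|})^{-q}$ near zero. Then $\Psi(t)\sim\pi t(\log t)^{-q}$, and $R_n(a,b)=\mathcal O(n^{-1/2})$ if and only if $q>1$. For $0<q\le1$ we still have $R_n(a,b)=n^{-1/2+o(1)}$, although no fixed local test function has a polynomial rate over $\mathcal M$. The estimator in the gap model changes its test function with $n$ inside the gap.

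**Remark 3.9.** The constant $D$ acts as an effective mesh size and reflects the joint law of the sample. For $f=\mathbb 1_{[0,\theta)}$, the choice $g=f_1-f_0$ gives $D\le2\Delta$. The choice $g=f_0$, which corresponds to the marginal law used in [21], gives only $D\le\theta$.

We do not know whether (A2) can be dropped from Theorem 3.2(b). Unbounded kernels and heavy tails are not treated.

## 4 Proofs of the upper bounds

### 4.1 Inverting the kernel

We say that a bounded, compactly supported function $g$ *has a peak* if $\operatorname{ess\,sup}g=1$, $\operatorname{ess\,inf}g>-1$, and $|\{g>1-\epsilon\}|\ge\epsilon^q$ for some $q>0$ and all small $\epsilon$.

Under (A1), each $g\in\mathcal S$ is simple or piecewise Hölder, so the last requirement follows from the first. In particular, $f_0/\|f\|_\infty$ has a peak.

**Proposition 4.1.** *Let $g$ have a peak and let $\eta>0$. There are a random variable $\Xi\in[0,\eta]$ and a locally finite signed measure $\varrho$ on $[-1,1]\setminus\{0\}$ such that*

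$$|\varrho|(\{|y|\ge\epsilon\})\le C\exp\big(C\log^3(1/\epsilon)\big),\qquad 0<\epsilon<1, \tag{4.1}$$

*and, for every bounded measurable $\Phi$ vanishing near zero,*

$$\iint\Phi(xyg(s))\,ds\,\varrho(dy)=\mathbb E\,\Phi(xe^{-\Xi}),\qquad x\in\mathbb R. \tag{4.2}$$

The proof cancels a sparse set of Mellin zeros by a function of small exponential type, as in [16]. It passes the other zeros along a parabola, as in the theory of ultradistribution semigroups [6].

*Proof.* For $\operatorname{Re}z>0$ let

$$m_\pm(z)=\int_{g>0}g^z\,ds\pm\int_{g<0}|g|^z\,ds .$$

Let $m$ be either function. It is holomorphic and bounded by $V=|\{g\ne0\}|$.

*Step 1: a zero-free region.* Let $z=\sigma+i\tau$ with $\sigma$ large and $|\tau|\le\sigma/((q+1)\log\sigma)$. On the set $\{g>\sigma^{-(q+1)/\sigma}\}$ we have $|\tau\log g|\le1$, so $\operatorname{Re}g^z\ge g^\sigma/2$. This set contains $\{g>1-1/\sigma\}$. Off it, $|g|^\sigma\le\sigma^{-q-1}$. Hence

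$$\operatorname{Re}m(z)\ge c\sigma^{-q}. \tag{4.3}$$

*Step 2: few zeros lie far to the right.* By the Riesz factorization,

$$U(z):=-\log|m(z)/V|=U_0(z)+\sum_{m(\zeta)=0}G(z,\zeta),\qquad G(z,\zeta)=\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|,$$

where $U_0\ge0$ is harmonic and zeros are counted with multiplicity. The inequalities $x/(1+x)\le\log(1+x)\le x$ give

$$\frac{2\operatorname{Re}z\operatorname{Re}\zeta}{|z+\bar\zeta|^2}\le G(z,\zeta)\le\frac{2\operatorname{Re}z\operatorname{Re}\zeta}{|z-\zeta|^2}. \tag{4.4}$$

By (4.3), $U(R)\lesssim\log R$ for large real $R$. A zero with $R/2\le|\zeta|\le R$ and $\operatorname{Re}\zeta\ge|\zeta|^{1/2}$ contributes at least $cR^{-1/2}$ to $U(R)$. So there are $\mathcal O(R^{1/2}\log R)$ such zeros. By (4.3), each has $|\operatorname{Im}\zeta|\ge cR/\log R$.

Let $\mathcal Z$ be the combined list of zeros of $m_+$ and $m_-$ with $|\zeta|\ge R_1$ and $\operatorname{Re}\zeta\ge|\zeta|^{1/2}$. Summing over dyadic $R$, we can choose $R_1$ so that

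$$\sum_{\zeta\in\mathcal Z}\frac\pi{|\operatorname{Im}\zeta|}\le\frac\eta2 .$$

*Step 3: the other zeros.* Let $\Pi=\{\operatorname{Re}z\ge A(1+|\operatorname{Im}z|)^{1/2}\}$, with $A$ so large that $\operatorname{Re}z\ge\max\{2R_1,4|z|^{1/2}\}$ on $\Pi$. Take $z\in\Pi$ and a zero $\zeta\notin\mathcal Z$.

If $|\zeta|\le4|z|$, then $\operatorname{Re}\zeta\le\frac12\operatorname{Re}z$, so $|z-\zeta|\ge\frac12\operatorname{Re}z$. Otherwise $|z-\zeta|\ge\frac34|\zeta|$. In both cases (4.4) gives

$$G(z,\zeta)\lesssim\frac{|z|}{\operatorname{Re}z}\,G(|z|,\zeta).$$

By Harnack's inequality, $U_0$ satisfies the same comparison. Let $B$ be the Blaschke product over the zeros of $m$ that are listed in $\mathcal Z$. We obtain

$$-\log\Big|\frac{m(z)}{VB(z)}\Big|\lesssim\frac{|z|}{\operatorname{Re}z}\,U(|z|)\lesssim|z|^{1/2}\log|z|,\qquad z\in\Pi. \tag{4.5}$$

*Step 4: the variable $\Xi$.* For $\zeta\in\mathcal Z$, let $\Xi_\zeta$ take the values $0$ and $\pi/|\operatorname{Im}\zeta|$ with odds $1:\exp(\pi\operatorname{Re}\zeta/|\operatorname{Im}\zeta|)$. Then $\mathbb Ee^{-\zeta\Xi_\zeta}=0$. Let $\Xi_0\in[0,\eta/2]$ have the density from Lemma 2.1 for $\omega(t)=t^{3/4}$. Take all these variables independent, and put

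$$\Xi=\Xi_0+\sum_{\zeta\in\mathcal Z}\Xi_\zeta,\qquad E(z)=\mathbb Ee^{-z\Xi}.$$

The Laplace transform of $\sum\Xi_\zeta$ is bounded by one and vanishes on $\mathcal Z$, so its modulus is at most $|B|$. By (4.5), $E/m_\pm$ is holomorphic near $\Pi$ and bounded by $Ce^{-|z|^{3/4}/2}$ on $\Pi$.

*Step 5: the measure $\varrho$.* Orient $\partial\Pi$ upwards and define

$$\varrho_\pm(v)=\frac1{2\pi i}\int_{\partial\Pi}e^{zv}\frac{E(z)}{m_\pm(z)}\,dz,\qquad v\in\mathbb R .$$

These functions are real. For $v\le0$ they vanish, as we see by closing the contour inside $\Pi$. On $\partial\Pi$ we have $\operatorname{Re}z\lesssim|z|^{1/2}$, which gives $|\varrho_\pm(v)|\le Ce^{Cv^3}$ for $v>0$.

The function $m_\pm$ is the Laplace transform of a finite signed measure $\rho_\pm$ on $[0,\infty)$. By Fubini's theorem,

$$(\varrho_\pm*\rho_\pm)(v)=\frac1{2\pi i}\int_{\partial\Pi}e^{zv}E(z)\,dz .$$

Moving the contour to the imaginary axis shows that this is the density of $\Xi$.

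Let $\varrho$ give mass $\frac12(\varrho_+(v)\pm\varrho_-(v))\,dv$ to the point $\pm e^{-v}$. Consider the image of $ds\,\varrho(dy)$ under $(s,y)\mapsto yg(s)$, and write its parts on the positive and negative half-lines in the variable $-\log|\cdot|$. Their sum is $\varrho_+*\rho_+$ and their difference is $\varrho_-*\rho_-$. So the image on $\mathbb R\setminus\{0\}$ is the law of $e^{-\Xi}$. This proves (4.2), and (4.1) follows from the bound on $\varrho_\pm$. $\square$

### 4.2 An estimator

In the rest of this section, $\mu$ is any measure with $\int e^{\lambda|x|/2}\mu(dx)\le M'$, and all bounds are uniform in $\mu$. This covers $\mathcal M$ and the setting of Theorem 3.3.

Fix $g=\sum_lu_lf_l\in\mathcal S$ with $\|g\|_\infty=1$. The field $Z_j=\sum_lu_lY_{j+l}$ is stationary and $m$-dependent. It is observed on a set $W'\subset W$ with $|W'|\sim n$. Put

$$\psi(z)=\mathbb Ee^{zZ_0}=e^{K_g(z)},\qquad K_g(z)=\int K(-izg(s))\,ds,\qquad \hat\psi(z)=\frac1{|W'|}\sum_{j\in W'}e^{zZ_j}.$$

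Fix an even integer $p\ge2$ and $r\in(0,1]$ with $4pr\le\lambda$. Let $\Omega_t=\{|\operatorname{Re}z|\le r,\ |\operatorname{Im}z|\le t\}$. On $\Omega_t$ we have $|K_g|\lesssim1+t^2$.

Let $A(t)$ be the supremum of $1/|\psi|$ over $\Omega_t$ and over $\mu$. We have

$$\operatorname{Re}K(t-iu)=K(-iu)-\frac{b_0t^2}2-\int e^{ux}(1-\cos tx)\,\nu(dx).$$

Splitting the integral at a small value of $|x|$ shows that, for each $\eta>0$,

$$A(t)\lesssim\exp\Big((1+\eta)\sup_{0\le t'\le t}\int\Psi(t'g(s))\,ds\Big). \tag{4.6}$$

Split $W'$ into $(m+1)^d$ classes of independent terms. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\hat\psi(z)-\psi(z)|^p\lesssim n^{-p/2}$ for $|\operatorname{Re}z|\le2r$. Put $\mathsf e=\hat\psi/\psi-1$ and $\mathsf e_t=\sup_{\Omega_t}|\mathsf e|$. The sub-mean value inequality for $|\hat\psi-\psi|^p$ on discs of radius $r$ yields

$$(\mathbb E\,\mathsf e_t^p)^{1/p}\lesssim(1+t)A(t)\,n^{-1/2}. \tag{4.7}$$

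Given a cutoff $T$, let $\hat K_g$ be the holomorphic logarithm of $\hat\psi$ on $\Omega_T$ with $\hat K_g(0)=0$. If $\hat\psi$ has a zero there, put $\hat K_g=0$. On the event $\{\mathsf e_T\le\frac12\}$ we have $\hat K_g-K_g=\log(1+\mathsf e)$. Hence, for $t\le T$,

$$|\hat K_g-K_g|\le2\mathsf e_t,\qquad|\hat K_g-K_g-\mathsf e|\le\mathsf e_t^2\qquad\text{on }\Omega_t. \tag{4.8}$$

Let $\Phi$ be the distribution function of a $C_c^\infty$ density supported in $[a,\infty)$. Along $z=u+it$ with $u>0$,

$$\frac1{2\pi}\int\tilde\Phi(z)e^{zx}dt=\Phi(x),\qquad\int\tilde\Phi(z)z^jdt=0\quad(j=0,1,2).$$

Therefore (2.1) gives, for $0<|y|\le1$ and $0<u\le r/|y|$,

$$\frac1{2\pi}\int_{\mathbb R}\tilde\Phi(z)K_g(yz)\,dt=\iint\Phi(xyg(s))\,\nu(dx)\,ds\lesssim e^{-c/|y|}. \tag{4.9}$$

Let $\varrho$ satisfy (4.1), so that $\int e^{-c/|y|}|\varrho|(dy)<\infty$ for every $c>0$. Let $\varphi(x)$ be the left-hand side of (4.2). Integrating (4.9) against $\varrho$ gives $\mathcal L\varphi$. We therefore define

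$$\hat{\mathcal L}_W\varphi=\frac1{2\pi}\int\!\!\int_{-T}^T\tilde\Phi(z)\,\hat K_g(yz)\,dt\,\varrho(dy),\qquad z=u(y)+it, \tag{4.10}$$

with $u(y)$ chosen below. For the risk bounds we project this estimator onto a bounded interval that contains all possible values of $\mathcal L\varphi$.

### 4.3 Proofs of Theorems 3.2(a) and 3.3

Let $\Lambda$ have bounded variation, and put

$$\omega_0(t)=\log(2+t)+\int\min\{1,t^2x^2\}\,\nu_0(dx).$$

Then $\Psi\le2\omega_0$, and $\omega_0$ satisfies the hypotheses of Lemma 2.1. Choose another such function $\omega$ with $\omega/\omega_0\to\infty$. By (4.6), $(1+t)A(t)=e^{o(\omega(t))}$.

Let $\chi$ be the density on $[0,\eta]$ that Lemma 2.1 provides for $2\omega$. For $x\ge a$ let $\Phi_x$ be the distribution function of $\chi(\cdot-x)$, and let $\varphi_x$ be the corresponding $\varphi$. In (4.10) take $p=2$, $u(y)=r/|y|$ and $T$ with $\omega(T)=\log n$. Then

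$$|\tilde\Phi_x(z)|=|e^{-zx}\tilde\chi(z)/z|\lesssim e^{-ar/|y|-2\omega(|t|)},\qquad x\ge a. \tag{4.11}$$

By (4.7), $\mathbb P(\mathsf e_T>\frac12)\le n^{-1+o(1)}$. Outside this event, (4.8) gives

$$\hat{\mathcal L}_W\varphi_x-\mathcal L\varphi_x=\frac1{2\pi}\int\!\!\int_{\mathbb R}\tilde\Phi_x(z)\,\mathsf e(yz)\,dt\,\varrho(dy)+\operatorname{Rem}(x), \tag{4.12}$$

where

$$\sup_{x\ge a}|\operatorname{Rem}(x)|\lesssim\int_0^T\mathsf e_t^2e^{-2\omega(t)}dt+\int_T^\infty(1+t^2+\mathsf e_t)e^{-2\omega(t)}dt .$$

By (4.7), this bound has expectation $\mathcal O(1/n)$. The supremum over $x$ of the modulus of the main term in (4.12) has expectation $\mathcal O(n^{-1/2})$. Hence $R_n(\varphi_x)=\mathcal O(n^{-1/2})$.

*Proof of Theorem 3.2(a).* For general $f$, take $g=\pm f_0/\|f\|_\infty$, with the sign chosen so that $|\{g>0\}|>0$. Let $\varrho$ be the unit mass at $1$. Then $\varphi_a=\int\Phi_a(\cdot\,g(s))\,ds$ has the stated properties.

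Under (A1), take $g=f_0/\|f\|_\infty$ and $\varrho$ from Proposition 4.1. Then $\varphi_x=\mathbb E\,\Phi_x(\cdot\,e^{-\Xi})$ rises from $0$ to $1$ within $[x,e^\eta(x+\eta)]$. For small $\eta$, this interval lies in $[x,(1+\epsilon)x]$ for all $x\ge a$.

For $x<x'$, the difference $\varphi_x-\varphi_{x'}$ is nonnegative, nonzero and supported in $[x,(1+\epsilon)x']$. This can be placed in any given interval. Finally, if $(1+\epsilon)a\le b$, then $\mathcal L\varphi_a=\nu([b,\infty))$ on $\mathcal M_{a,b}$. $\square$

*Proof of Theorem 3.3.* Use the functions $\varphi_x$ just constructed under (A1). Let $\mathbb H$ be the $L^2$ space of the finite measure $e^{-ar/|y|-2\omega(|t|)}|\varrho|(dy)\,dt$. The function $(y,t)\mapsto\mathsf e(yz)$ is the average over $W'$ of

$$\zeta_j(y,t)=\frac{e^{yzZ_j}}{\psi(yz)}-1 .$$

These form a centred, stationary, $m$-dependent field in $\mathbb H$, with $\|\zeta_j\|_{\mathbb H}\lesssim e^{r|Z_j|}$.

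By Section 2.2, the finite-dimensional projections of $n^{-1/2}\sum_{j\in W'}\zeta_j$ are asymptotically normal. Let $P_J$ project onto the orthogonal complement of the first $J$ vectors of an orthonormal basis. Then

$$\mathbb E\Big\|P_J\,n^{-1/2}\sum_{j\in W'}\zeta_j\Big\|^2\le(2m+1)^d\,\mathbb E\|P_J\zeta_0\|^2\to0\qquad(J\to\infty),$$

uniformly in $n$. So the normalized sums converge in law in $\mathbb H$ to a centred Gaussian element.

By (4.11), the main term in (4.12) is the image of $\mathsf e$ under a bounded linear map from $\mathbb H$ to $\ell^\infty([a,\infty))$. The continuous mapping theorem finishes the proof. $\square$

### 4.4 The upper bound in Theorem 3.4

Positivity of $D$ is shown in Appendix A.4. Put

$$L=\tfrac12\log n,\qquad\ell=\tfrac12(b-a),\qquad c_n=L/T_n .$$

The right-hand side of (3.1) equals $L\,\Gamma(\ell/c_n)$, which is of order $\min\{L,T_n\}$. Also $\sqrt L\lesssim T_n=n^{o(1)}$. It suffices to prove (3.1) along subsequences on which $c_n\to c_*\in[0,\infty]$. Since $c_n=D\Psi(T_n)/T_n$, a finite positive limit forces $\beta=1$.

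Fix $\eta\in(0,1)$, $\ell_1<\ell$, and $D'>D$ with $D'(1-\eta)^\beta<D$. Choose $g=\sum u_lf_l$ with $\|g\|_\infty=\operatorname{ess\,sup}g=1$ and $\int|g|^\beta<D'$.

Since $f\ge0$, we have $\sum|u_l|f_l\ge|g|$. Adding a small positive multiple of this sum to $g$ and renormalizing, we may assume that $g$ has a peak. By (2.2) and (4.6),

$$A(t)\lesssim e^{D'\Psi^*(t)}.$$

Below we choose a constant $h>0$ and a cutoff $T\le(1-\eta)T_n$. Put $N=hT$, and take $k_N$ from Lemma 2.3(b) for $(\ell_1,h)$. Let $\Phi$ be the distribution function of $k_N(\cdot-\frac{a+b}2)*\chi$, where $\chi$ is a fixed smooth density. Choose the supports of $\chi$ and $\Xi$ so close to zero that

$$\mathbb 1_{[b,\infty)}\le\mathbb E\,\Phi(\cdot\,e^{-\Xi})\le\mathbb 1_{(a,\infty)}.$$

Then $|\tilde\Phi(r+it)|\lesssim(1+|t|)^{-4}|\tilde k_N(r+it)|$.

Use (4.10) with $u=r$ and with $\varrho$ restricted to $|y|\ge L^{-2}$. By (4.9), the restriction causes an error $\mathcal O(1/n)$. By (4.1), the restricted measure has total variation $e^{o(\min\{L,T_n\})}$.

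The quantity $(1+T)A(T)n^{-1/2}$ is bounded by a negative power of $n$. So $\mathbb P(\mathsf e_T>\frac12)=\mathcal O(1/n)$ if $p$ is large. From (4.7), (4.8) and Lemma 2.3(b),

$$R_n(a,b)\lesssim\frac1n+e^{o(\min\{L,T_n\})}\Big(\varepsilon_N+\sup_{0\le t\le T}\min\{1,\varepsilon_Ne^{h(T-t)}\}\,e^{D'\Psi^*(t)-L}\Big). \tag{4.13}$$

*Case $0<c_*<\infty$.* Take $h=c_*$ and $T=(1-\eta)T_n$. Uniformly for $t=vT_n\le T$,

$$h(T-t)+D'\Psi^*(t)-L=L\big(-\eta+(D'/D-1)v+o(1)\big)<0 .$$

Hence $-\log R_n(a,b)\ge(1-\eta+o(1))\,L\,\Gamma(\ell_1/c_*)$.

*Case $c_*=\infty$.* Take $T=(1-\eta)T_n$ and any fixed $h$. The supremum in (4.13) is at most $e^{-cL}$, which is negligible because $T_n=o(L)$. Hence

$$-\log R_n(a,b)\ge(1-\eta+o(1))\,T_n\,h\,\Gamma(\ell_1/h),$$

and $h\,\Gamma(\ell_1/h)\to\ell_1$ as $h\to\infty$.

*Case $c_*=0$.* Take any fixed $h$ and $T=L/h=o(T_n)$. Then $\Psi^*(T)=o(L)$, so

$$-\log R_n(a,b)\ge(1+o(1))\,L\,\Gamma(\ell_1/h),$$

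and $\Gamma(\ell_1/h)\to1$ as $h\to0$.

Letting $\eta\to0$ and $\ell_1\to\ell$ proves the upper bound on the risk in all three cases. $\square$

## 5 Proofs of the lower bounds

### 5.1 An information inequality

We treat the two models together. For $\mathcal M$, let $E=\mathbb R$ and $R_n=R_n(\varphi)$. For $\mathcal M_{a,b}$, let $E=\mathbb R\setminus(a,b)$, $\varphi=\mathbb 1_{[b,\infty)}$ and $R_n=R_n(a,b)$.

**Proposition 5.1.** *Assume (A2). There is $\kappa>0$ such that the following holds for every sufficiently small $\theta>0$, with $w(x)=e^{-\theta x^2}$. If $\alpha$ is a finite complex measure and $\chi(x)=\int e^{-i\xi x}\alpha(d\xi)$ vanishes outside $E$, then*

$$\Big|\int\varphi\,w\,\chi\,dx\Big|\le C\,R_n\int\big(1+\sqrt n\,e^{-\kappa\Psi(\xi)}\big)\,|\alpha|(d\xi), \tag{5.1}$$

*where $C$ does not depend on $n$ or $\alpha$. Under the hypotheses of Theorem 3.4, every $\kappa\in(0,D)$ is allowed.*

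The idea is to bound the information about the jumps in one cell after revealing all noise outside a neighbourhood of that cell.

A *block* is a triple $(Q,B,F)$. Here $Q\subset B$ are bounded Borel sets of positive measure, and $F:B\to\mathbb R^k$ is bounded. The components of $F$ are linearly independent in $L^2(B)$, and their span contains every $f_j|_B$. Put

$$I(u)=\int_B\Psi(\langle u,F(s)\rangle)\,ds,\qquad u\in\mathbb R^k .$$

The next lemma is proved in Appendix A.4.

**Lemma 5.2.** *Under (A2) there are $\kappa_1>0$ and finitely many blocks whose sets $Q$ partition $[0,\Delta)^d$ up to a null set, such that each block satisfies:*

*(i) $I(u)\ge\kappa_1\Psi(\langle u,F(s)\rangle)-C$ for all $u$ and almost all $s\in Q$;*

*(ii) either $k=1$ and $F\equiv1$, or $I(u)/\log|u|\to\infty$ as $|u|\to\infty$.*

*Under the hypotheses of Theorem 3.4, this can be achieved for every $\kappa_1\in(0,D)$.*

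Let $\mu_*(x)=\frac M2e^{-\lambda|x|}\mathbb 1_E(x)$, and consider densities with $\frac12\mu_*\le\mu\le\frac32\mu_*$. Fix a block from Lemma 5.2 and put $Z=\int_BF\,d\Lambda$. For an integrable complex function $\delta$, define the seminorm

$$\|\delta\|_\mu=\sup_H\Big|\int_Q\!\int\delta(x)\,\mathbb E\big[H(Z+xF(s))-H(Z)\big]\,dx\,ds\Big| .$$

The supremum is over bounded measurable $H$ with $\mathbb E|H(Z)|^2\le1$.

**Lemma 5.3.** *Let $0<\kappa<\kappa_1$, let $\theta$ be small enough, and put $\delta_\xi(x)=w(x)e^{-i\xi x}$. Then $\|\delta_\xi\|_\mu\lesssim e^{-\kappa\Psi(\xi)}$, uniformly in $\xi$ and $\mu$.*

*Proof.* The law of $Z$ is $P=P_0*P_\mu$, where the factors come from the two terms of $K$ in (2.1). The characteristic function of $P_0$ has modulus $e^{-I}$. Since $\nu_0$ has bounded support, $P_0$ has all exponential moments.

Let $\tau_\xi$ be the image of $\delta_\xi(x)\,ds\,dx$ on $Q\times\mathbb R$ under $(s,x)\mapsto xF(s)$. We must bound

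$$\int H\,d(P*\tau_\xi)-|Q|\,\mathcal Fw(\xi)\,\mathbb EH(Z). \tag{5.2}$$

*Step 1: a uniform bound.* Choose $\epsilon>0$ and $\kappa_2$ with $\kappa<\kappa_2<(1-\epsilon)\kappa_1$. Subadditivity of $\sqrt\Psi$ gives $\Psi(\xi)\le(1+\epsilon')\Psi(t)+C_{\epsilon'}(t-\xi)^2$ for every $\epsilon'>0$. Put $t=\langle u,F(s)\rangle$. For small $\theta$, property (i) yields

$$(1-\epsilon)I(u)+\frac{(t-\xi)^2}{8\theta}\ge\kappa_2\Psi(\xi)-C. \tag{5.3}$$

We have $\mathcal Fw(t)=\sqrt{\pi/\theta}\,e^{-t^2/(4\theta)}$. So the Fourier transform of $P_0*\tau_\xi$ at $u$ is bounded by

$$Ce^{-\kappa_2\Psi(\xi)}\int_Q\exp\Big(-\epsilon I(u)-\frac{(\langle u,F(s)\rangle-\xi)^2}{8\theta}\Big)ds .$$

By (ii), the last integral is integrable in $u$, uniformly in $\xi$. Hence $P_0*\tau_\xi$ has a density $q_\xi$ with $|q_\xi|\lesssim e^{-\kappa_2\Psi(\xi)}$. Taking $u=0$ in (5.3) gives the required bound for the second term in (5.2).

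*Step 2: a tail bound.* For every $A>0$ we have $|q_\xi(z)|\le C_Ae^{-A|z|}$, uniformly in $\xi$. If $F\equiv1$, this follows from $|q_\xi|\le|Q|\,P_0*w$.

Otherwise write $P_0=P'*P'$ with $P'$ infinitely divisible. By (ii), $P'$ has a bounded density. So the density of $P_0$ at $z$ is at most $CP'(|\cdot|\ge|z|/2)\le C_Ae^{-A|z|}$. Convolution with $|\tau_\xi|$ preserves this bound.

A weighted geometric mean of the bounds in Steps 1 and 2 now gives, for every $A_0>0$,

$$|q_\xi(z)|\lesssim e^{-\kappa\Psi(\xi)}e^{-A_0|z|}. \tag{5.4}$$

*Step 3: a dominating measure.* Let $\tau$ be the image of $\mu_*(x)\,ds\,dx$ on $B\times\mathbb R$ under $(s,x)\mapsto xF(s)$. We claim that

$$\tau^{*2k}(dz)\ge ce^{-A_0|z|}dz\quad\text{for some }A_0. \tag{5.5}$$

By linear independence, the matrix $\mathsf A=(F(s_1),\dots,F(s_k))$ has $|\det\mathsf A|\ge c$ on a subset of $B^k$ of positive measure. For two such matrices, the image of $\mu_*^{\otimes2k}$ under $(x,x')\mapsto\mathsf Ax+\mathsf A'x'$ has density

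$$|\det\mathsf A|^{-1}\int\mu_*^{\otimes k}\big(\mathsf A^{-1}(z-\mathsf A'x')\big)\,\mu_*^{\otimes k}(x')\,dx' .$$

The integrand can vanish only on $2k$ slabs of uniformly bounded width, which come from the gap. At least half of a fixed large cube avoids these slabs, and there the integrand is at least $ce^{-A_0|z|}$. Integrating over the two sets of locations proves (5.5).

*Step 4: conclusion.* The bound (5.5) survives convolution with $P_0$. Together with (5.4), this gives

$$|P*\tau_\xi|\lesssim e^{-\kappa\Psi(\xi)}\,P*\tau^{*2k}.$$

Let $J$ be the Poisson number of jumps in $B$ that come from $\mu$. Since $\mu_*\le2\mu$, the multivariate Mecke formula [15, Theorem 4.4] yields

$$\int|H|\,d(P*\tau^{*2k})\le4^k\,\mathbb E\big[|H(Z)|\,J(J-1)\cdots(J-2k+1)\big]\lesssim1 .$$

This bounds the first term in (5.2). $\square$

*Proof of Proposition 5.1.* Passing to real and imaginary parts, we may assume that $\chi$ is real. By homogeneity, we may assume that the integral on the right of (5.1) equals a small constant $c_0$.

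Put $\delta=w\chi$. Then $|\delta|\le\mu_*/2$, so the densities $\mu_v=\mu_*+v\delta$, $v\in[0,1]$, belong to the model. Since $\delta=\int\delta_\xi\,\alpha(d\xi)$, Lemma 5.3 gives $\sqrt n\,\|\delta\|_{\mu_v}\lesssim c_0$ for every block.

The sample depends only on the noise in $\mathcal O(n)$ lattice translates $Q_i$ of the sets $Q$. Let $B_i$ and $Z_i$ be the corresponding translates of $B$ and $Z$. The score of the $\mu_v$-jumps in $Q_i$ is the centred variable

$$S_i=\sum_{\text{jumps }(s,x),\ s\in Q_i}\frac{\delta(x)}{\mu_v(x)}-|Q_i|\int\delta\,dx .$$

For a statistic $\Upsilon$ of the sample with $|\Upsilon|\le1$, differentiating the Poisson likelihood gives $\frac d{dv}\mathbb E_v\Upsilon=\sum_i\mathbb E_v[\Upsilon S_i]$.

The statistic $\Upsilon$ is a function of $Z_i$ and of the noise outside $B_i$. That noise is independent of $(Z_i,S_i)$. So we may replace $S_i$ by $\bar S_i=\mathbb E_v[S_i\mid Z_i]$.

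By the Mecke formula, $\mathbb E_v[H(Z_i)S_i]$ is the double integral in the definition of $\|\delta\|_{\mu_v}$. Hence $\mathbb E_v\bar S_i^2\lesssim c_0^2/n$. Each $\bar S_i$ is centred and depends only on the noise in $B_i$, and each $B_i$ meets boundedly many others. Therefore

$$\Big|\frac d{dv}\mathbb E_v\Upsilon\Big|\le\Big(\mathbb E_v\Big(\sum_i\bar S_i\Big)^2\Big)^{1/2}\lesssim c_0 .$$

For small $c_0$, the laws of the sample at $v=0$ and $v=1$ are thus at total variation distance at most $\frac12$. Le Cam's two-point bound gives $R_n\ge\frac14|\int\varphi\delta\,dx|$, which is (5.1). $\square$

### 5.2 Proof of Theorem 3.2(b)

Suppose that $\varphi$ is local and that $R_n(\varphi)\lesssim n^{-\gamma}$ for some $\gamma>0$. Apply (5.1) to the unit mass at $\xi$, using the first window with $n\ge e^{2\kappa\Psi(\xi)}$. For this window $n\lesssim e^{2\kappa\Psi(\xi)}$. Since $\Psi$ is even, we obtain

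$$|\mathcal F[\varphi w](\xi)|\lesssim e^{-2\gamma\kappa\Psi(\xi)},\qquad\xi\in\mathbb R .$$

Let $\chi_0$ be a smooth probability density supported in $(-\eta,\eta)$. For small $\eta$, the function $(\varphi w)*\chi_0$ vanishes on an interval. Since $\mathcal F\chi_0$ is integrable, Lemma 2.2 shows that it vanishes identically. Letting $\eta\to0$ gives $\varphi=0$ almost everywhere, a contradiction.

For the gap model we use the following dual statement. Suppose that $\Sigma$ is a bounded positive weight such that

$$\Big|\int_b^\infty w\chi\,dx\Big|\le\int|\mathcal F\chi|\,\Sigma\,d\xi\qquad\text{for all }\chi\in C_c^\infty(\mathbb R\setminus[a,b]). \tag{5.6}$$

By the Hahn–Banach theorem in $L^1(\Sigma\,d\xi)$, there is a function $G$ with $|G|\le\Sigma$ and $\int_b^\infty w\chi\,dx=\int G\,\mathcal F\chi\,d\xi$ for these $\chi$. Insert $\chi=\chi_0(\cdot-x)$ and put $w_1(x)=\int w(x+y)\chi_0(y)\,dy>0$. Then

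$$H(x):=\int G(\xi)\,\mathcal F\chi_0(\xi)\,e^{i\xi x}d\xi=\begin{cases}0,&x\le a-\eta,\\ w_1(x),&x\ge b+\eta.\end{cases} \tag{5.7}$$

Now assume that $\sqrt n\,R_n(a,b)$ is bounded along a subsequence. Passing to the limit in (5.1) gives (5.6) with $\Sigma=Ce^{-\kappa\Psi}$. Then (5.7) contradicts Lemma 2.2. $\square$

### 5.3 The lower bound in Theorem 3.4

We keep the notation $L,\ell,c_n,c_*$ of Section 4.4 and write $R_n=R_n(a,b)$. Applying (5.1) to one fixed bump $\chi$ in $(b,\infty)$ gives $R_n\gtrsim n^{-1/2}$. This settles the case $c_*=0$.

Let $c_*>0$. Fix $\eta\in(0,1)$ and $\kappa\in((1-\eta)D,D)$ with $\kappa(1+\eta)^\beta>D$. By Proposition 5.1, (5.6) holds with

$$\Sigma=CR_n(1+e^{L-\kappa\Psi}).$$

Put $T=(1+\eta)T_n$. By (2.2), $\kappa\Psi(\xi)\ge L$ for $|\xi|>T$ and large $n$.

Let $H_1$ be the part of the integral in (5.7) over $|\xi|\le T$. It is entire, and

$$|H-H_1|+|H'-H_1'|\lesssim R_n\quad\text{on }\mathbb R .$$

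The function $w_1$ is also entire, with $|w_1|+|w_1'|\lesssim e^{2\theta h^2}$ on $|\operatorname{Im}z|\le h$, uniformly in $h\ge0$.

Consider the Wronskian $V=H_1'w_1-H_1w_1'$. By (5.7), $|V|\lesssim R_n$ on $\mathbb R\setminus(a-\eta,b+\eta)$. On the strip $|\operatorname{Im}z|\le h$ we have $|V|\lesssim R_ne^{A_n}$, where

$$A_n=2\theta h^2+\sup_{0\le\xi\le T}\big[h\xi+(L-\kappa\Psi(\xi))_+\big].$$

On the other hand,

$$\int_{a-\eta}^{b+\eta}\frac V{w_1^2}\,dx=\Big[\frac{H_1}{w_1}\Big]_{a-\eta}^{b+\eta}=1+\mathcal O(R_n).$$

Lemma 2.3(a) therefore gives

$$-\log R_n\le C+A_n\,\Gamma\Big(\frac{\ell+\eta}h\Big), \tag{5.8}$$

with $C$ independent of $n$ and $h$.

If $c_*<\infty$, then $\beta=1$ and we take $h=c_*$. At $\xi=vT_n$, the bracket in $A_n$ is at most $L\big(v+(1-(1-\eta)v)_++o(1)\big)$. So $A_n\le(1+2\eta+o(1))L$.

If $c_*=\infty$, take $h=c_n/\eta$, so that $L=\eta hT_n$. Since $\Psi(t)\lesssim t^2$, we have $c_n\lesssim T_n$. Hence $2\theta h^2\le\eta hT_n$ if $\theta$ was chosen small enough. Then $A_n\le(1+3\eta)hT_n$, and $\Gamma(x)\le x$ turns (5.8) into

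$$-\log R_n\le C+(1+3\eta)(\ell+\eta)T_n .$$

In both cases, letting $\eta\to0$ gives $-\log R_n\le(1+o(1))\,L\,\Gamma(\ell/c_n)$. Together with Section 4.4, this proves Theorem 3.4. $\square$

## A Appendix

### A.1 Proof of Lemma 2.1

Adding $\sqrt t$, we may assume that $\omega$ is strictly increasing and that $\omega(t)\ge\sqrt t$. For large integers $j\ge j_0$, define $t_j$ by $\omega(t_j)=j$. Then

$$\sum_{j\ge j_0}\frac1{t_j}\le\int_{t_{j_0}}^\infty\omega(t)t^{-2}dt,$$

which is below $\eta/(2e)$ for large $j_0$.

Sum independent uniform variables on the intervals $[0,2e/t_j]$, $j\ge j_0$. For $\operatorname{Re}z\ge0$, the $j$-th Laplace transform is bounded by $\min\{1,t_j/(e|z|)\}$. The product is therefore at most $e^{j_0-\omega(|z|)}$. In particular, the sum has a smooth density. $\square$

### A.2 Proof of Lemma 2.2

We use the following theorem of de Branges ([8, Theorem 63], see also [14, Chapter VII]). Let $\omega\ge0$ be uniformly continuous on $\mathbb R$, with $\int\omega(t)(1+t^2)^{-1}dt=\infty$. If $\int e^\omega d|\alpha|<\infty$ and the Fourier transform of $\alpha$ vanishes on an interval, then $\alpha=0$.

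It thus suffices to find such a minorant of $\Psi$. Put

$$\sigma(t)=b_0+\int_{|x|\le1/t}x^2\,\nu_0(dx),\qquad t>0.$$

Then $\sigma$ is nonincreasing and $\Psi(t)\ge t^2\sigma(t)/3$. Failure of bounded variation gives $\int_1^\infty\sigma\,dt=\infty$, hence $\sum_j2^j\sigma(2^j)=\infty$.

On $[2^{j-1},2^j]$, $j\ge1$, let $\omega$ be the symmetric tent function of height $\frac1{12}2^j\min\{1,2^j\sigma(2^j)\}$. Put $\omega=0$ elsewhere. Then $\omega$ is Lipschitz, $\omega\le\Psi$, and

$$\int\frac{\omega(t)}{1+t^2}\,dt\ge c\sum_j\min\{1,2^j\sigma(2^j)\}=\infty.\qquad\square$$

### A.3 Proof of Lemma 2.3

On the slit strip define

$$\Theta(z)=\frac2\pi\arccos\frac{\cosh(\pi z/2h)}{\cosh(\pi\ell/2h)} .$$

The quotient has positive real part and avoids $[1,\infty)$. So $\Theta$ is holomorphic, with $0<\operatorname{Re}\Theta<1$. It extends continuously to each closed half-strip. Its real part is $0$ on the slits and $1$ on the lines $|\operatorname{Im}z|=h$. On $[-\ell,\ell]$ it is real, with maximum $\Theta(0)=\Gamma(\ell/h)$.

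(a) Apply the maximum principle to $\log|V|-A\operatorname{Re}\Theta$, which is subharmonic and bounded above on the slit strip.

(b) Put $k_N(x)=\varepsilon_Ne^{N\Theta(x)-x^2}$ on $[-\ell,\ell]$, where $\varepsilon_N$ normalizes the mass. This is an analogue for the strip of the window used in [1]. Laplace's method gives $\varepsilon_N=e^{-N(\Theta(0)+o(1))}$.

The bound by a constant is immediate. For the other bound, apply Cauchy's theorem to $e^{N\Theta(z)-z^2-(r+it)z}$ in the half-strip on which $|e^{-itz}|\le1$. The slits contribute $\mathcal O(1)$, and the outer line contributes $\mathcal O(e^{N-h|t|})$. $\square$

### A.4 Proof of Lemma 5.2

*Simple kernels.* Partition $[0,\Delta)^d$ into finitely many sets $Q$ on which all $f_j$ are constant, and discard null sets. Take $B=Q$ and $F\equiv1$. Then $I(u)=|Q|\Psi(u)$.

*The second alternative in (A2).* Take $Q=[0,\Delta)^d$ and any cube $B\supset Q$. Let the components of $F$ be a basis of the finite-dimensional space $\mathcal S|_B$, and write $g=\langle u,F\rangle$.

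Both $\|g\|_{L^2(B)}$ and $\|g\|_{L^\infty(B)}$ are comparable to $|u|$. Hence $|g|\ge c|u|$ on a set of measure at least $c$. By (A2), $\Psi\ge c\Psi^*-C$ on $[0,\infty)$. The doubling property of $\Psi^*$ now gives $I(u)\ge c\Psi^*(|u|)-C$. This implies (i) and (ii).

*The constant $D$.* Assume the hypotheses of Theorem 3.4, and put

$$D_B=\inf\Big\{\int_B|g|^\beta\,ds:\ g\in\mathcal S,\ \|g\|_{L^\infty(Q)}=1\Big\}.$$

Finite dimensionality gives $D_Q>0$. After a lattice translation, any $g\in\mathcal S$ attains its supremum norm on $Q$. So $D\ge D_Q>0$.

We first show that (i) holds for each $\kappa_1<D_B$. For $g=\langle u,F\rangle$, put $t=\|g\|_{L^\infty(Q)}$, $t'=\|g\|_{L^\infty(B)}$ and $v=t/t'$. By (2.2), as $|u|\to\infty$,

$$\frac{I(u)}{\Psi(t')}=\int_B|g/t'|^\beta\,ds+o(1)\ge\max\{c,D_Bv^\beta\}+o(1),\qquad\frac{\Psi^*(t)}{\Psi(t')}=v^\beta+o(1).$$

Since $\max\{c,D_Bv^\beta\}-\kappa_1v^\beta\ge c(1-\kappa_1/D_B)>0$, we get $I(u)\ge\kappa_1\Psi^*(t)$ for large $|u|$. This proves (i).

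It remains to show that $D_B\ge D-C/R$ for $B=[-R,R]^d$ and large $R$.

For an arbitrary sequence $u$, write $g_u=\sum u_jf_j$. Consider the vectors $(\int f_j\chi\,ds)_j$, with $\chi$ bounded and compactly supported. They form a subspace of the finitely supported sequences. By (A3), no nonzero sequence annihilates this subspace, so it is the whole space. Thus there is $\chi$, supported in a cube $B_0$, with $u_0=\int g_u\chi\,ds$ for all $u$. Finite dimensionality and translation give

$$|u_j|^\beta\lesssim\int_{B_0+j\Delta}|g_u|^\beta\,ds. \tag{A.1}$$

Choose $R_0$ so that $(-R_0,R_0)^d$ contains $Q$, $B_0$ and the support of $f$. Let $g=g_u\in\mathcal S$ satisfy $\|g\|_{L^\infty(Q)}=1$. We may assume that $\int_B|g|^\beta\le D$.

The cube $B$ contains at least $cR$ disjoint shells $\{s:\big|\,|s|_\infty-R'\big|\le3R_0\}$ with $R'\ge4R_0$. On one of them, the integral of $|g|^\beta$ is at most $C/R$. For this $R'$ put

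$$g'=\sum_{|j\Delta|_\infty\le R'}u_jf_j .$$

Then $g'=g$ for $|s|_\infty\le R'-R_0$, and $g'=0$ for $|s|_\infty\ge R'+R_0$. In between, only coefficients with $B_0+j\Delta$ inside the shell contribute. By (A.1),

$$\int|g'|^\beta\,ds\le\int_B|g|^\beta\,ds+C/R .$$

Since $\|g'\|_\infty\ge1$, the left-hand side is at least $D$. $\square$
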